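# Limits of One-Shot Secrecy against Many Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wiretap code must often protect a message against many possible eavesdroppers at once. In the one-shot bound of Liu and Li, this uncertainty multiplies the leakage by the covering number of the eavesdropper class. We study how far that dependence can be improved. Suppose one of $L$ messages is sent over a noiseless channel with $T$ symbols, against the worst class of $N$ eavesdroppers with $B$ outputs each. The optimal total variation leakage is zero if $NLB\le T$. Once $NLB$ exceeds a constant multiple of $T$, it has order $\min\{1,\sqrt{(LB+\log^+(N/T))/T}\}$. The lower bound covers all randomized encoders with error probability at most $1/4$. A sparsification lemma extends it to every legitimate channel with finite alphabets. There $T$ is the size of the best ordinary code, up to some slack in the error probability and a factor logarithmic in the input alphabet size. For finite sets of discrete memoryless legitimate channels, we obtain the exact worst-case leakage exponents away from the perfect secrecy boundary. We also find the worst-case secrecy capacity of a less noisy compound wiretap channel to which doubly exponentially many one-bit eavesdroppers are added, except at one threshold value.

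## I. Introduction

The designer of a secure communication system rarely knows the eavesdropper's channel. The compound wiretap channel [2] models this situation by asking for one code that is reliable over a class $\mathcal D$ of legitimate channels and secure against a class $\mathcal E$ of eavesdropping channels. When the channel is used only once, the size of $\mathcal E$ cannot be absorbed into a growing blocklength.

Liu and Li [1, Theorem 5] proved a one-shot bound for this problem. For any $P_{U,X}$, reference channel $\hat P_{Y|X}$, positive integers $A,b$, and $\nu,\epsilon_1,\epsilon_2\ge0$, it gives a code with $L$ messages whose error probability $P_e$ and leakage $\gamma$ satisfy

$$P_e+\nu\gamma\le N_{\epsilon_1}(\mathcal D)\,\bar P_e+\epsilon_1+\nu\big(N_{\epsilon_2}(\mathcal E)\,\bar\gamma+\epsilon_2\big),\tag{1}$$

where

$$\bar P_e:=\sup_{\mathcal D}\mathbf E\big[\min\{LA2^{-\hat\iota(U;Y)},1\}\big],\qquad \bar\gamma:=2\sup_{\mathcal E}\mathbf E\big[(1+2^{-\iota(U;Z)})^{-b}\big]+\sqrt{b/A}.$$

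Here $N_\epsilon$ is the covering number in total variation, uniformly over inputs, and $\hat\iota$ is the information density under the reference channel. The secrecy guarantee is vacuous once $N_{\epsilon_2}(\mathcal E)\ge\sqrt{A/b}$.

We ask what the best possible dependence on the number of eavesdroppers is. Our contributions are as follows.

- For a noiseless $T$-ary legitimate channel and the worst class of $N$ eavesdroppers with $B$ outputs, we find the optimal leakage within absolute constants, outside the window $T<NLB\le2^{12}T$ (Corollary 7). Below the window it is zero. Above the window it has order $\sqrt{LB/T}$ until $N$ reaches $T2^{LB}$, and order $\sqrt{\log(N/T)/T}$ thereafter, both capped at $1$.
- In the full generality of (1), the factor $N_{\epsilon_2}(\mathcal E)$ can be replaced by an additive term $\sqrt{2\ln N_{\epsilon_2}(\mathcal E)/(LA)}$, with $2\epsilon_2$ in place of $\epsilon_2$ (Theorem 4). This step is a standard concentration argument. Our converse shows that the new term is optimal up to a constant.
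- We extend the converse to every finite-alphabet legitimate channel, with the losses stated in Theorem 9. The key step replaces the channel by one with few outputs, on which all codes of a given size remain almost as reliable (Lemma 8).
- For a finite set of discrete memoryless legitimate channels with compound capacity $C$, we find the worst-case leakage exponents away from the perfect secrecy boundary (Theorem 11). If the legitimate channels are less noisy than a given finite set of memoryless eavesdroppers, we also find the worst-case rate loss caused by $2^{2^{n\alpha}}$ additional one-bit eavesdroppers, for $\alpha\ne C$ (Theorem 12).

The results on $B$-output eavesdroppers in the first and third items, and the exponents, are also proved for semantic security.

Section II reviews earlier work, and Section III collects the tools. Section IV contains the one-shot results and Section V their asymptotic consequences. Section VI lists the questions that remain.

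## II. Related Literature

### A. Secrecy against Large Classes

Liang, Kramer, Poor and Shamai [2] gave achievable rates for compound wiretap channels and solved the degraded case. Concentration bounds for soft covering [3], [4] allow a union bound over very large classes, and Theorem 4 is of this kind. Leakage-resilient storage [6] and secret sharing [7] give related constructions against any sufficiently small family of leakage functions.

Boche, Cai, Chen and Geitz [5] bound the gap between the strong and semantic secrecy capacities of general arbitrarily varying wiretap channels, and show by an example that their bound is tight. The existence of a gap between the two criteria is therefore known. Theorem 11 computes the worst-case gap for every finite set of discrete memoryless legitimate channels.

Three known converses are close in spirit to ours. These are the entropy loss of extractors [9], the rate $1-\alpha$ of non-malleable codes against $2^{2^{\alpha n}}$ tampering functions [8], and the resolvability converse for identification [10]. We know of no earlier bounds that match jointly in $L,N,B,T$, or of a comparable converse for an arbitrary noisy legitimate channel.

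### B. Sources of the Techniques

Knill, Laflamme and Viola [12] used Tverberg's theorem [11] to construct quantum codes, and our perfectly secret code uses the same idea. Lemma 2 is the halving method of discrepancy theory [14], [15], [16]. Lemma 3 is a Kashin-type embedding [17] applied in blocks, as in the domain compression of Acharya et al. [18].

Lemma 8 adapts the sampling method for embedding subspaces of $L_1$ [19]. The resulting channel resembles the likelihood encoder of [20]. The minimax step in Theorem 9 is familiar from the channel coding converse [21].

### Notations

We write $\log$ for the base-2 logarithm, $[t]^+:=\max\{t,0\}$, $\log^+t:=[\log t]^+$ and $[k]:=\{1,\dots,k\}$. Total variation distance is half the $\ell_1$ distance. For a vector $u$ and a map $h$ on its index set, $(h_*u)(z):=\sum_{y:h(y)=z}u(y)$. The symbols $c_0,c_1,c_2$ denote absolute constants.

## III. Partition and Sampling Lemmas

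Our codes rest on two partition results.

**Lemma 1** (Tverberg [11]). *Any list of at least $(L-1)(d+1)+1$ points of $\mathbb R^d$ can be partitioned into $L$ parts whose convex hulls have a common point.*

Let $\psi(n,q):=\sqrt{(1+\log^+(q/n))/n}$. Spencer's theorem [13] states that for any $q\times n$ matrix $H$ with entries in $[-1,1]$, some $\sigma\in\{\pm1\}^n$ satisfies $\|H\sigma\|_\infty\le c_2\,n\,\psi(n,q)$.

**Lemma 2.** *Let $\Omega$ consist of $n$ disjoint groups of size $2^k$, and consider at most $q$ functions from $\Omega$ to $[0,1]$. Then $\Omega$ can be partitioned into $2^k$ sets, each containing one point of every group, such that the average of each function on each set is within $c_1\psi(n,q)$ of its average on $\Omega$.*

*Proof.* Consider a set containing $2^{j+1}$ points of each group. Pair its points within groups, obtaining $2^jn$ pairs $(\omega_i,\omega_i')$. Apply Spencer's theorem to the matrix with entries $f(\omega_i)-f(\omega_i')$, and let $\sigma_i$ decide which point of pair $i$ goes to which half. On either half, every average differs from the average on the parent set by at most

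$$\tfrac{c_2}2\psi(2^jn,q)\le\tfrac{c_2}2\,2^{-j/2}\psi(n,q).$$

Halve recursively for $j=k-1,\dots,0$. Summing the errors gives the claim with $c_1=2c_2$. ∎

Our converses use random sampling. Let $\xi_1,\dots,\xi_n$ be i.i.d. on a finite set, let $\hat{\mathbf E}f:=n^{-1}\sum_if(\xi_i)$, and let $\sigma_i$ be independent uniform signs. For a bounded class of functions $\mathcal F$, put

$$\mathfrak R(\mathcal F):=\mathbf E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(\xi_i).$$

We use three standard facts [22].

- **(R1)** Both $\mathbf E\sup_f(\hat{\mathbf E}f-\mathbf Ef)$ and $\mathbf E\sup_f(\mathbf Ef-\hat{\mathbf E}f)$ are at most $2\mathfrak R(\mathcal F)$.
- **(R2)** $\mathfrak R(\{|f|:f\in\mathcal F\})\le\mathfrak R(\mathcal F)$.
- **(R3)** $\mathfrak R(\{\max_{m\le L}f_m:f_m\in\mathcal F\})\le L\,\mathfrak R(\mathcal F)$.

Fact (R3) follows by induction from (R2) and the identity $2\max\{f,g\}=f+g+|f-g|$.

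**Lemma 3.** *Let $a,s$ be positive integers and $\kappa:=\frac14\min\{1,\sqrt{s/a}\}$.*

1. *There is a list of at most $\max\{1,64a/s\}$ maps $h:[a]\to[2s]$ such that, for every $u\in\mathbb R^a$, the average of $\|h_*u\|_1$ over the list is at least $\kappa\|u\|_1$.*
2. *There is a list of at most $64a2^s$ maps $h:[a]\to\{\pm1\}$ such that $\max_h|\langle h,u\rangle|\ge\kappa\|u\|_1$ for every $u\in\mathbb R^a$.*

*Proof.* If $s\ge a$, take an injection for part 1 and all sign maps for part 2. Otherwise let $k:=\lceil a/s\rceil\le2a/s$, and draw $n:=32k$ independent uniform vectors $\xi_i\in\{\pm1\}^k$.

By (R2), the class of functions $\xi\mapsto|\langle\xi,w\rangle|$ with $\|w\|_2=1$ has

$$\mathfrak R\le n^{-1}\mathbf E\Big\|\sum_i\sigma_i\xi_i\Big\|_2\le\sqrt{k/n}=1/\sqrt{32}.$$

Each of these functions has mean at least $1/\sqrt2$, by Khintchine's inequality [23]. By (R1), some realization therefore satisfies

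$$\frac1n\sum_i|\langle\xi_i,w\rangle|\ge\frac{\|w\|_2}{\sqrt8}\ge\frac{\|w\|_1}{\sqrt{8k}}\ge\kappa\|w\|_1\qquad\text{for all }w\in\mathbb R^k.\tag{2}$$

Embed $[a]$ in $[s]\times[k]$, and split $u$, padded with zeros, into blocks $u_1,\dots,u_s\in\mathbb R^k$. Summing (2) over the blocks shows that $\sum_v|\langle\xi_i,u_v\rangle|$ has average at least $\kappa\|u\|_1$ over $i$.

For part 1, take $h_i(v,c):=(v,\xi_i(c))$, for which $\|(h_i)_*u\|_1\ge\sum_v|\langle\xi_i,u_v\rangle|$. For part 2, take all maps $(v,c)\mapsto\sigma_v\xi_i(c)$ with $i\in[n]$ and $\sigma\in\{\pm1\}^s$. ∎

## IV. One-Shot Compound Wiretap Channels

### A. Problem Formulation

The message $M$ is uniform on $[L]$, where $L\ge2$. An encoder is a list of input distributions $p_1,\dots,p_L$, and a decoder is a map $g:\mathcal Y\to[L]$. As in [1],

$$P_e:=\sup_{W\in\mathcal D}\mathbf P(g(Y)\ne M),\qquad\gamma:=\sup_{V\in\mathcal E}\|P_{M,Z}-P_M\times P_Z\|_{\rm TV},$$

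where $Y$ and $Z$ are the outputs of $W$ and $V$. We also consider the semantic leakage

$$\gamma_{\rm s}:=\sup_{V\in\mathcal E}\max_{m,m'}\|P_{Z|M=m}-P_{Z|M=m'}\|_{\rm TV}\ge\gamma.$$

By the triangle inequality and convexity, any distribution $Q$ satisfies

$$\|P_{M,Z}-P_M\times P_Z\|_{\rm TV}\le\frac2L\sum_m\|P_{Z|M=m}-Q\|_{\rm TV}.\tag{3}$$

**Definition 1.** For $N\ge1$ and $B\ge2$, an *$(N,B)$-class* is a nonempty set of at most $N$ channels from $\mathcal X$ to $[B]$. Given $\mathcal D$, $L$ and $\epsilon$, let

$$\Gamma:=\sup_{(N,B)\text{-classes }\mathcal E}\ \ \inf_{\text{codes with }P_e\le\epsilon}\gamma,$$

where an empty infimum is $1$. Define $\Gamma_{\rm s}$ in the same way from $\gamma_{\rm s}$.

The code may depend on the class. Thus $\Gamma$ is the best guarantee that any theorem can give from the number of eavesdroppers and their output size.

Our bounds involve two nonincreasing functions of $t>0$. Set $\Phi(t):=\Phi_{\rm s}(t):=0$ if $NLB\le t$, and otherwise

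$$\Phi(t):=\min\Bigg\{1,\sqrt{\frac{LB+\log^+(N/t)}t}\Bigg\},\qquad\Phi_{\rm s}(t):=\min\Bigg\{1,\sqrt{\frac{LB+L\log^+(NL/t)}t}\Bigg\}.$$

### B. One-Shot Achievability

We first remove the factor $N_{\epsilon_2}(\mathcal E)$ from (1). The alphabets here are arbitrary.

**Theorem 4.** *With the notation of (1), assume that the covering numbers are finite and the information densities are almost surely finite. Then some code satisfies*

$$P_e+\nu\gamma\le N_{\epsilon_1}(\mathcal D)\bar P_e+\epsilon_1+\nu\Bigg(\bar\gamma+\sqrt{\frac{2\ln N_{\epsilon_2}(\mathcal E)}{LA}}+2\epsilon_2\Bigg).$$

*Proof.* Draw $U_{m,a}$ i.i.d. from $P_U$ for $(m,a)\in[L]\times[A]$. The encoder picks $a$ uniformly and passes $U_{M,a}$ through $P_{X|U}$. The decoder maximizes $\hat\iota(U_{m,a};Y)$.

For an independent $U'\sim P_U$ we have $\mathbf E\,2^{\hat\iota(U';y)}\le1$. By Markov's inequality and a union bound, the mean error on each channel is at most $\bar P_e$. Summing over a cover gives $\mathbf EP_e\le N_{\epsilon_1}(\mathcal D)\bar P_e+\epsilon_1$.

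For $V\in\mathcal E$, let $F_V$ be the right side of (3), with $Q$ the output distribution of $V$ under $P_X$. The soft covering bound [24, Proposition 3] states that each distance in that sum has mean at most $\mathbf E(1+2^{-\iota(U;Z)})^{-b}+\frac12\sqrt{b/A}$. Hence $\mathbf EF_V\le\bar\gamma$.

Changing one of the $LA$ codewords changes $F_V$ by at most $2/(LA)$. The bounded differences inequality [25] gives $\mathbf Ee^{\lambda(F_V-\bar\gamma)}\le e^{\lambda^2/(2LA)}$ for $\lambda>0$. On a cover of size $N:=N_{\epsilon_2}(\mathcal E)$, Jensen's inequality then yields

$$\mathbf E\max_VF_V\le\bar\gamma+\inf_{\lambda>0}\Big(\frac{\ln N}\lambda+\frac\lambda{2LA}\Big)=\bar\gamma+\sqrt{\frac{2\ln N}{LA}}.$$

Replacing a channel by its representative in the cover moves each of $P_{M,Z}$ and $P_M\times P_Z$ by at most $\epsilon_2$. The stated bound thus holds on average, and hence for some codebook. ∎

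For bounded outputs, the partition lemmas give a sharper result.

**Theorem 5.** *Suppose that $\mathcal D$ admits an ordinary channel code with $T$ codewords and maximal error probability at most $\epsilon$ on every channel. Then $\Gamma\le c_0\Phi(T)$ and $\Gamma_{\rm s}\le c_0\Phi_{\rm s}(T)$.*

*Proof.* Identify the codewords with $[T]$, and fix an $(N,B)$-class. Any distributions $p_1,\dots,p_L$ on $[T]$ with disjoint supports give $P_e\le\epsilon$.

Suppose first that $NLB\le T$. Associate with $x\in[T]$ the vector $(V(z|x))_{V\in\mathcal E,\,z<B}$, whose dimension $d$ is at most $N(B-1)$. Since $(L-1)(d+1)+1\le NLB$, Lemma 1 gives disjointly supported $p_m$ under which this vector has the same mean. Then $\gamma=\gamma_{\rm s}=0$.

Now suppose that $NLB>T$. Round $T$ down and $L$ up to powers of two, $T'$ and $L'$. If $L'>T'$, then $LB>T$, so $\Phi(T)=\Phi_{\rm s}(T)=1$ and there is nothing to prove. Assume $L'\le T'$.

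For $\gamma_{\rm s}$, divide $[T']$ into groups of size $L'$. Apply Lemma 2 to the functions $x\mapsto V(S|x)$, where $V\in\mathcal E$ and $S\subseteq[B]$. Let $p_m$ be uniform on the $m$th set obtained. Then

$$\gamma_{\rm s}\le2c_1\psi(T'/L',N2^B)\le2c_1\sqrt{\frac{4L}T\Big(3+B+\log^+\frac{NL}T\Big)}.$$

For $\gamma$, apply Lemma 2 to $[T']\times[L']$, with groups $\{x\}\times[L']$ and functions

$$(x,m)\mapsto\sum_zV(z|x)\mathbf 1\{(m,z)\in S\},\qquad V\in\mathcal E,\quad S\subseteq[L']\times[B].$$

Any one of the sets obtained is the graph of a map $h:[T']\to[L']$. For $X$ uniform on $[T']$ and every $V$, with output distribution $Q_V$,

$$\|P_{h(X),Z}-\mathrm{Unif}[L']\times Q_V\|_{\rm TV}\le\delta:=c_1\psi(T',N2^{L'B}).$$

In particular, $h(X)$ is within $\delta$ of uniform. We can therefore equalize the fibers of $h$ by changing at most $\delta T'$ values, after which the displayed distance is at most $2\delta$. For $m\le L$, let $p_m$ be uniform on the $m$th fiber. Using (3) and $L'\le2L$,

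$$\gamma\le8\delta\le8c_1\sqrt{\frac2T\Big(2+2LB+\log^+\frac NT\Big)}.$$

Since $L,B\ge2$ and both leakages are at most $1$, the theorem follows. ∎

### C. One-Shot Converse

The eavesdroppers we construct simulate a channel on which the code is decodable, and then apply a map from Lemma 3. The class is chosen before the code.

**Theorem 6.** *Let $G$ be a channel from $\mathcal X$ to $[T]$, let $0<\eta\le1$, and put $\tau:=2^{10}T/\eta$. There is an $(N,B)$-class against which*

$$\gamma\ge\frac\eta8\,\Phi(\tau)$$

*for every encoder that can be decoded over $G$ with success probability at least $1/L+\eta$. The same statement holds for $\gamma_{\rm s}$ and $\Phi_{\rm s}$.*

*Proof.* We may assume that $NLB>\tau$ and that such an encoder exists. Let $Y$ be the output of $G$, and let $g$ be the decoder.

We begin by merging outputs. Put $\ell:=\lceil\eta L/2\rceil$, $a:=\lceil T/\ell\rceil$ and $Y':=\lceil Y/\ell\rceil\in[a]$. Consider the event that $M=g(y)$ for some $y$ with $\lceil y/\ell\rceil=Y'$. Its probability is at least $1/L+\eta$ under $P_{M,Y'}$, and at most $\ell/L\le1/L+\eta/2$ under $P_M\times P_{Y'}$. Thus

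$$\|P_{M,Y'}-P_M\times P_{Y'}\|_{\rm TV}\ge\eta/2.\tag{4}$$

This forces $a\ge2$, and so

$$a\le2T/\ell\le\tau/(256L).\tag{5}$$

Write $\lambda:=\log^+(N/\tau)$ and $\lambda_{\rm s}:=\log^+(NL/\tau)$. We use three classes.

*First class.* Let $Z=h(Y')$, where $h$ ranges over the list in Lemma 3(1) with $s:=\lfloor B/2\rfloor\ge B/3$. By (5), $64a/s\le\tau/(LB)<N$, so this is an $(N,B)$-class.

Put $u_m:=P_{M,Y'}(m,\cdot)-P_{Y'}/L$. The leakage to $h$ is $\frac12\sum_m\|h_*u_m\|_1$. Averaging over $h$ and using (4) and (5),

$$\gamma_{\rm s}\ge\gamma\ge\frac\eta8\min\{1,\sqrt{s/a}\}\ge\frac\eta8\min\{1,\sqrt{2LB/\tau}\}.$$

This proves the bound on $\gamma$ when $\lambda\le LB$, and the bound on $\gamma_{\rm s}$ when $\lambda_{\rm s}\le B$.

*Second class.* Suppose $\lambda>LB$. Let $Z=h(Y)$, where $h$ ranges over the list in Lemma 3(2) for the alphabet $[T]$, with $s:=\lfloor\lambda\rfloor\ge\lambda/2$. The list has at most $64TN/\tau\le N$ members.

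Put $\Delta_m:=P_{M,Y}(m,\cdot)-P_Y/L$. For independent uniform signs $\sigma_m$, the vector $u:=\sum_m\sigma_m\Delta_m$ satisfies

$$\mathbf E\|u\|_1\ge\mathbf E\sum_y\sigma_{g(y)}u(y)=\sum_y\Delta_{g(y)}(y)\ge\eta.$$

Fix signs with $\|u\|_1\ge\eta$. The leakage to $h$ is at least $\frac12\sum_m|\langle h,\Delta_m\rangle|\ge\frac12|\langle h,u\rangle|$. Hence $\gamma\ge\frac\eta8\min\{1,\sqrt{s/T}\}$. This suffices, because $s/T\ge2\lambda/\tau\ge(LB+\lambda)/\tau$.

*Third class.* Suppose $\lambda_{\rm s}>B$. Let $Z=h(Y')$, where $h$ ranges over the list in Lemma 3(2) for $[a]$, with $s:=\lfloor\lambda_{\rm s}\rfloor\ge\lambda_{\rm s}/2$. By (5), the list has at most $64aNL/\tau\le N$ members.

By (4) and convexity, some $m,m'$ satisfy $\|P_{Y'|M=m}-P_{Y'|M=m'}\|_1\ge\eta$. Hence $\gamma_{\rm s}\ge\frac\eta8\min\{1,\sqrt{s/a}\}$. Finally, $s/a\ge2L\lambda_{\rm s}/\tau\ge(LB+L\lambda_{\rm s})/\tau$. ∎

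Taking $G$ to be the identity and $\eta=1/4$, and combining with Theorem 5, gives matching bounds.

**Corollary 7.** *For the noiseless $T$-ary legitimate channel and $0\le\epsilon\le1/4$,*

$$\tfrac1{32}\Phi(2^{12}T)\le\Gamma\le c_0\Phi(T),\qquad\tfrac1{32}\Phi_{\rm s}(2^{12}T)\le\Gamma_{\rm s}\le c_0\Phi_{\rm s}(T).$$

*In particular, $\Gamma=\Theta(\Phi(T))$ and $\Gamma_{\rm s}=\Theta(\Phi_{\rm s}(T))$, with absolute constants, unless $T<NLB\le2^{12}T$.*

The last assertion holds because replacing $T$ by $2^{12}T$ changes each $\log^+$ term by at most $12$, while $L,B\ge2$.

### D. Arbitrary Legitimate Channels

A noisy channel may have far more outputs than distinguishable inputs, and then Theorem 6 is weak. We therefore reduce the output alphabet. For an encoder and a nonnegative kernel $W$, define

$$\operatorname{suc}(W):=\frac1L\sum_y\max_m\sum_xp_m(x)W(y|x).$$

When $W$ is a channel, this is the success probability of the best decoder.

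**Lemma 8** (Sparsification). *Let $\mathcal X,\mathcal Y$ be finite, $T\ge1$ and $0<\delta\le1$, and fix $L$. Let $\tilde W$ be a nonnegative kernel with row sums at most $1$, such that $\tilde W(y|x)\le TQ(y)$ for some distribution $Q$. Then there is a channel $G$ with at most $2^7\delta^{-2}T\ln(1+|\mathcal X|)$ outputs such that*

$$\operatorname{suc}(G)\ge\operatorname{suc}(\tilde W)-\delta$$

*simultaneously for all encoders with $L$ messages.*

*Proof.* Draw $n:=\lceil64\delta^{-2}T\ln(1+|\mathcal X|)\rceil$ independent samples $\xi_i\sim Q$. On the support of $Q$, let $w_x:=\tilde W(\cdot|x)/Q$. Then $0\le w_x\le T$, $\mathbf Ew_x\le1$ and $\mathbf Ew_x^2\le T$. Let $\mathcal F$ be the convex hull of the functions $w_x$ and the zero function.

Take $\lambda:=\delta/(8T)$. Since $\cosh t\le1+t^2$ for $|t|\le1$, we have $\mathbf Ee^{\lambda\sigma_iw_x(\xi_i)}\le e^{\lambda^2T}$. The supremum defining $\mathfrak R(\mathcal F)$ is attained at one of the $1+|\mathcal X|$ generators. By Jensen's inequality,

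$$\mathfrak R(\mathcal F)\le\frac{\ln(1+|\mathcal X|)}{\lambda n}+\lambda T\le\frac\delta4.$$

By (R3), the class $\mathcal H:=\{L^{-1}\max_{m\le L}f_m:f_m\in\mathcal F\}$ also has $\mathfrak R(\mathcal H)\le\delta/4$. Set

$$D_1:=\sup_{f\in\mathcal H}(\mathbf Ef-\hat{\mathbf E}f),\qquad D_2:=\sup_{f\in\mathcal F}(\hat{\mathbf E}f-\mathbf Ef).$$

Both are nonnegative, since both classes contain zero. By (R1), we can fix samples for which $D_1+D_2\le\delta$.

Define $G(i|x):=w_x(\xi_i)/(n(1+D_2))$ for $i\in[n]$. Each row sums to at most $1$, and we assign the remaining mass to one further output. The resulting $n+1$ outputs are within the stated bound.

Given any encoder, the function $f:=L^{-1}\max_m\sum_xp_m(x)w_x$ belongs to $\mathcal H$ and has mean $\operatorname{suc}(\tilde W)\le1$. Therefore

$$\operatorname{suc}(G)\ge\frac{\hat{\mathbf E}f}{1+D_2}\ge\frac{\operatorname{suc}(\tilde W)-D_1}{1+D_2}\ge\operatorname{suc}(\tilde W)-\delta.\qquad∎$$

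The general converse is stated in terms of the reliability expression of (1).

**Theorem 9.** *Let $W\in\mathcal D$ have finite alphabets, and let $T\ge1$ and $\eta>0$. Suppose that, for every input distribution to $W$,*

$$\mathbf E\big[\min\{T2^{-\iota(X;Y)},1\}\big]\ge\epsilon+1/L+2\eta.\tag{6}$$

*Then, with $T^*:=2^{17}\eta^{-3}T\ln(1+|\mathcal X|)$,*

$$\Gamma\ge\frac\eta8\Phi(T^*),\qquad\Gamma_{\rm s}\ge\frac\eta8\Phi_{\rm s}(T^*).$$

*Proof.* Let $\beta$ be the right side of (6). The function

$$(P,Q)\mapsto\sum_{x,y}P(x)\min\{W(y|x),TQ(y)\}$$

is continuous, linear in $P$ and concave in $Q$. At the output distribution $Q=PW$ it equals the left side of (6). By the minimax theorem, there is a single $Q$ for which every row of $\tilde W:=\min\{W,TQ\}$ has mass at least $\beta$.

Any code with $P_e\le\epsilon$ thus has $\operatorname{suc}(\tilde W)\ge1-\epsilon-(1-\beta)=1/L+2\eta$. Lemma 8 with $\delta=\eta$ gives one channel $G$ on which all these codes have success probability at least $1/L+\eta$. Apply Theorem 6 to $G$. ∎

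### E. Discussions

*Remark 1.* Let $\mathcal D=\{W\}$ and let $T$ be an integer. The left side of (6) is the random coding bound for $T$ codewords. So (6) holds whenever every ordinary code of size $T$ has average error at least $\epsilon+1/L+2\eta$. Theorems 5 and 9 therefore bound the worst-case leakage on both sides in terms of the sizes of ordinary channel codes.

*Remark 2.* The additive term in Theorem 4 is optimal up to a constant. Bernoulli's inequality gives

$$(1+2^{-\iota})^{-b}\le\min\{1,2^\iota/b\},\tag{7}$$

and a binary-output channel has $\mathbf E\,2^{\iota(X;Z)}=\sum_z\mathbf E[V(z|X)^2]/P_Z(z)\le2$.

Take $L=B=2$, a noiseless channel with $T=8LA$, uniform $U=X$, and $\epsilon_1=\epsilon_2=0$. Then $\bar P_e=1/8$, and $b=\lceil A^{1/3}\rceil$ gives $\bar\gamma=O(T^{-1/3})$. If the bracket multiplying $\nu$ could be replaced by $\beta$, the choice $\nu=1/(8\beta)$ would give a code with $P_e\le1/4$ and $\gamma\le2\beta$. For large $T$ and $\sqrt T\le\log N\le T$, Corollary 7 then forces $\beta=\Omega(\sqrt{\ln N/(LA)})$, which dominates $\bar\gamma$.

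*Remark 3.* Some dependence on $|\mathcal X|$ is necessary in Theorem 9. Let $\mathcal X=[k]$. Given $x$, let $Y$ be uniform on the strings in $[8]^k$ whose $x$th coordinate is $1$. Any two distinct inputs form a code with error at most $1/8$. Since $\sum_y\max_xW(y|x)\le8$, any $64$ codewords have average error at least $7/8$. Hence (6) holds with $T=64$, $L=2$ and $\epsilon=\eta=1/8$, for every $k$.

However, fix $N$ and $B$ and let $k\to\infty$. By the pigeonhole principle, two inputs have arbitrarily close output distributions under all $N$ eavesdroppers, so $\Gamma\to0$.

## V. Asymptotic Results

Let $\mathcal D_n:=\{W_1^n,\dots,W_J^n\}$, where the $W_j$ are discrete memoryless channels with finite alphabets. Write

$$I_Y(P):=\min_jI(P,W_j),\qquad C:=\max_PI_Y(P).$$

Let $\mathcal T_{n,\theta}$ be the set of input sequences whose type $P$ satisfies $I_Y(P)\le\theta$.

**Lemma 10.** *Fix $\theta\ge0$, $\zeta>0$ and $0<\eta\le1$. For all sufficiently large $n$ and all $L,N,B$, there is an $(N,B)$-class against which every code with*

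$$\mathbf P(X^n\in\mathcal T_{n,\theta})\ge JP_e+1/L+3\eta$$

*has $\gamma\ge\frac\eta8\Phi(2^{n(\theta+\zeta)})$. The same statement holds for $\gamma_{\rm s}$ and $\Phi_{\rm s}$.*

*Proof.* Let $Q$ be the uniform mixture of the distributions $(PW_j)^n$, over all types $P$ and all $j$. Put $T:=2^{n(\theta+\zeta/2)}$. For $x^n\in\mathcal T_{n,\theta}$ of type $P$, choose $j$ with $I(P,W_j)\le\theta$ and set

$$\tilde W(\cdot|x^n):=\min\{W_j^n(\cdot|x^n),TQ\}.$$

Let all other rows of $\tilde W$ be zero.

Under $W_j^n(\cdot|x^n)$, the logarithm of $W_j^n(Y^n|x^n)/(PW_j)^n(Y^n)$ has mean at most $n\theta$. It is a sum of $n$ independent terms of magnitude $O(\log n)$, uniformly in $x^n$. Also, $Q$ has only polynomially many components. By Chebyshev's inequality, every row indexed by $\mathcal T_{n,\theta}$ has mass at least $1-\eta$ for large $n$.

Use the code's own decoder, and bound its error on the chosen channel by the sum of its errors on all $J$ channels. This gives

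$$\operatorname{suc}(\tilde W)\ge\mathbf P(X^n\in\mathcal T_{n,\theta})-\eta-JP_e\ge1/L+2\eta.$$

Now apply Lemma 8 with $\delta=\eta$, followed by Theorem 6. For large $n$, we have $2^{17}\eta^{-3}T\ln(1+|\mathcal X|^n)\le2^{n(\theta+\zeta)}$. ∎

### A. Leakage Exponents

**Theorem 11.** *Fix $0<\epsilon<1/J$. Suppose that*

$$\tfrac1n\log L\to R\in(0,C),\quad\tfrac1n\log B\to r,\quad\tfrac1n\log N\to\rho,\quad\tfrac1n\log\log(2N)\to\alpha,$$

*where $r,\alpha$ are finite and $\rho\in[0,\infty]$. If $R+r+\rho<C$, then $\Gamma=\Gamma_{\rm s}=0$ for all large $n$. If $R+r+\rho>C$, then*

$$-\tfrac1n\log\Gamma\to\tfrac12\big[C-\max\{R+r,\alpha\}\big]^+,\qquad-\tfrac1n\log\Gamma_{\rm s}\to\tfrac12\big[C-R-\max\{r,\alpha\}\big]^+.$$

*When the expression inside a bracket is negative, the corresponding leakage stays bounded away from zero.*

*Proof.* Fix a small $\zeta>0$. The compound channel coding theorem [26] provides ordinary codes with $\lceil2^{n(C-\zeta)}\rceil$ codewords and vanishing maximal error, to which Theorem 5 applies. For the converse, use Lemma 10 with $\theta=C$ and $\eta=(1-J\epsilon)/4$, noting that $\mathcal T_{n,C}=\mathcal X^n$. For large $n$,

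$$\tfrac\eta8\Phi(2^{n(C+\zeta)})\le\Gamma\le c_0\Phi(2^{n(C-\zeta)}),$$

and likewise for $\Gamma_{\rm s}$.

At $t=2^{n(C\pm\zeta)}$, the numerators in $\Phi(t)$ and $\Phi_{\rm s}(t)$ have exponents $\max\{R+r,\alpha\}$ and $R+\max\{r,\alpha\}$. The product $NLB$ has exponent $R+r+\rho$. All the claims follow by taking $\zeta$ arbitrarily small. ∎

### B. Secrecy Capacity with Additional Eavesdroppers

Now also fix memoryless eavesdroppers $V_1,\dots,V_K$ with finite outputs, and let $I_Z(P):=\max_kI(P,V_k)$. Call $R$ *$\alpha$-achievable* if, for every sequence of $(\lfloor2^{2^{n\alpha}}\rfloor,2)$-classes $\mathcal E_n'$, there are codes with $L=\lceil2^{nR}\rceil$, $P_e\to0$ and $\gamma\to0$ against $\{V_1^n,\dots,V_K^n\}\cup\mathcal E_n'$. Let $C_{\rm sec}(\alpha)$ be the supremum of these rates, with rate zero counted as achievable.

Recall that $W$ is *less noisy* than $V$ if $I(U;Y)\ge I(U;Z)$ for every Markov chain $U\to X\to(Y,Z)$. Degraded pairs have this property.

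**Theorem 12.** *If $\alpha>C$, then $C_{\rm sec}(\alpha)=0$. If $0<\alpha<C$ and every $W_j$ is less noisy than every $V_k$, then*

$$C_{\rm sec}(\alpha)=\max_{P:\ I_Y(P)\ge\alpha}\big(I_Y(P)-I_Z(P)\big).$$

*Proof.* For achievability, fix $P$ with $I_Y>\alpha$ and a rate $0<R<I_Y-I_Z$. Choose $\zeta>0$ with $\zeta<I_Y-\alpha$ and $2\zeta<I_Y-I_Z-R$. Apply Theorem 4 with $U=X^n\sim P^n$, reference channel $J^{-1}\sum_jW_j^n$, $\nu=1$, $\epsilon_1=\epsilon_2=0$, and

$$A=\lceil2^{n(I_Y-R-\zeta)}\rceil,\qquad b=\lceil2^{n(I_Z+\zeta)}\rceil.$$

We treat reliability as in [1, Section V-C]. If $\iota_j$ is the information density of $W_j^n$, then

$$\hat\iota\ge\iota_j-\log J-\log\frac{\hat P_{Y^n}(Y^n)}{(PW_j)^n(Y^n)}.$$

The last ratio has mean at most $1$ under $W_j^n$. Markov's inequality and the law of large numbers give $\bar P_e\to0$.

By (7), the expectation in $\bar\gamma$ tends to zero for each $V_k^n$, and is at most $2/b$ for each binary-output channel. Also $b/A\to0$. The additive term in Theorem 4 vanishes because $LA\ge2^{n(I_Y-\zeta)}$ and $I_Y-\zeta>\alpha$. So $R$ is $\alpha$-achievable. Since $I_Y$ is concave and $\alpha<C$, every $P$ with $I_Y(P)=\alpha$ is a limit of distributions with $I_Y>\alpha$. This proves the lower bound.

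For the converse, let $R>0$ be $\alpha$-achievable. Fix small $\eta,\zeta>0$, and take $\mathcal E_n'$ from Lemma 10 with $\theta:=\alpha-2\zeta$. For large $n$ we have $\Phi(2^{n(\alpha-\zeta)})=1$. Codes with $P_e,\gamma\to0$ must therefore eventually satisfy

$$\mathbf P(X^n\in\mathcal T_{n,\theta})\le4\eta.\tag{8}$$

If $\alpha>C$, we can arrange $\theta\ge C$, which makes (8) impossible.

For $\alpha<C$, let $\bar P_n$ be the expected type of $X^n$. Since $I_Y$ is concave and nonnegative, (8) gives $I_Y(\bar P_n)\ge(1-4\eta)\theta$.

Fix $j,k$, and let $Y^n,Z^n$ be the corresponding outputs. Continuity of entropy and $\gamma\to0$ imply $I(M;Z^n)=o(n)$. With $S_i:=(Y^{i-1},Z_{i+1}^n)$, Fano's inequality and the Csiszár sum identity [26] give

$$nR-o(n)\le I(M;Y^n)-I(M;Z^n)=\sum_i\big(I(M;Y_i|S_i)-I(M;Z_i|S_i)\big).$$

The Markov chain $(M,S_i)\to X_i\to(Y_i,Z_i)$ yields

$$I(M;Y_i|S_i)=I(X_i;Y_i)-I(S_i;Y_i)-I(X_i;Y_i|M,S_i),$$

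and likewise for $Z_i$. By the less noisy assumption, the $i$th summand is at most $I(X_i;Y_i)-I(X_i;Z_i)$. The same assumption, applied to a time-sharing variable, shows that $I(P,W_j)-I(P,V_k)$ is concave in $P$. Thus

$$R\le I(\bar P_n,W_j)-I(\bar P_n,V_k)+o(1).$$

Any limit point $P$ of $\bar P_n$ therefore satisfies $R\le I_Y(P)-I_Z(P)$ and $I_Y(P)\ge(1-4\eta)(\alpha-2\zeta)$. Letting $\eta,\zeta\to0$ and using compactness completes the proof. ∎

*Remark 4.* The constraint can be active. Let the legitimate channel be noiseless on $\{1,2,3\}$, and let the memoryless eavesdropper observe $\mathbf 1\{X=3\}$. Then $C_{\rm sec}(\alpha)=1$ for $0<\alpha\le1$. For $1<\alpha<\log3$ it equals $1-p$, where $p\in(0,1/3)$ solves $H_2(p)+1-p=\alpha$ and $H_2$ is the binary entropy. The capacity thus falls from $1$ toward $2/3$, and drops to zero beyond $\alpha=\log3$.

## VI. Future Directions

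Three questions remain open here. Corollary 7 does not describe how the leakage rises within the window $T<NLB\le2^{12}T$. Remark 3 shows that Theorem 9 needs some dependence on the input alphabet, but we have not determined the best one. Finally, the converse in Theorem 12 constrains only the distribution of $X$. Removing the less noisy assumption appears to require a corresponding constraint on an auxiliary variable.

## VII. Conclusion

The eavesdropper covering factor in the bound of Liu and Li can be replaced by an additive term of order $\sqrt{\ln N/(LA)}$, and this order cannot be reduced in general. For bounded-output eavesdroppers, the worst-case leakage is first zero, then essentially independent of $N$, and finally governed by $\sqrt{\log N}$. Our bounds match within constants for noiseless channels, outside a constant-factor window. They match in the exponent for finite sets of discrete memoryless channels, away from the perfect secrecy boundary.
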